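# Choosing the Algebra of a Mass Function – How Much It Saves and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraic mass function expresses a capacity as a sum of masses in a commutative monoid. We ask how few focal elements such an exact representation can have when the monoid may be chosen freely. For $n$ states and $N=2^n$ events, we construct belief functions that need $(1-o(1))N$ focal elements in every commutative monoid. Deciding whether a given number of focal elements suffices is EXPSPACE-complete, even when the capacity is given by its full table. For each fixed $0<\varepsilon<1/2$, it is EXPSPACE-hard to tell whether $N^\varepsilon$ suffice or $N^{1-\varepsilon}$ are needed. The same gap is PSPACE-hard when the operator must be a t-conorm, not necessarily continuous. Deciding whether singletons suffice in some commutative monoid is PSPACE-complete. Finally, a short mass function may require a monoid of size triply exponential in $n$.

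## 1 INTRODUCTION

A capacity on $n$ states is a table of $N=2^n$ values. It is often stored through a mass function, of which only the focal elements are recorded. Masses are added in evidence theory [Shafer, 1976] and combined by the maximum in qualitative settings [Grabisch, 2016]. To define their XEU decision rule, Fargier and Pomeret-Coquot [2024] allow any associative and commutative operator, on a domain that may exceed the scale of the capacity. They exhibit a capacity whose mass functions have different sizes for different operators, and they call for a complexity analysis of such representations.

Earlier work on small mass functions fixes the operator. Once the operator is a variable, a new question arises: *how few focal elements can a capacity have, and can the best algebra be found?* We call this minimum the focal number. To our knowledge it has not been studied. Lower bounds for it must cover monoids without subtraction, where Möbius inversion is unavailable.

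This paper shows that some belief functions need almost all events as focal elements, whatever the algebra. It then determines the complexity of the focal number of a tabulated capacity. The decision problem is EXPSPACE-complete, and remains hard with a gap between $N^\varepsilon$ and $N^{1-\varepsilon}$. Thus, unconditionally, no algorithm polynomial in the size of the table approximates the focal number within a factor $N^{1-\varepsilon}$, for any fixed $\varepsilon>0$. We also treat distributions, t-conorms and the size of the monoid.

Section 2 recalls the definitions and the related work. Section 3 introduces the focal number and bounds the possible savings, and Section 4 studies the cost of obtaining them. The proofs are collected in the Appendix.

## 2 BACKGROUND AND MOTIVATIONS

### 2.1 ALGEBRAIC MASS FUNCTIONS

Let $\Omega$ be a set of $n$ states and let $N=2^n$. A *capacity* is a monotone map $\mu:2^\Omega\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. All monoids are commutative.

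**Definition 1** (Fargier and Pomeret-Coquot [2024]). *Let $(M,\boxplus,0_\boxplus)$ be a monoid that contains the values of $\mu$. A mass function of $\mu$ over $M$ is a map $m:2^\Omega\to M$ such that*
$$\mu(A)=\mathop{\boxplus}_{B\subseteq A}m(B)\qquad\text{for all }A\subseteq\Omega .$$
*An event $B$ is focal if $m(B)\neq0_\boxplus$. If all focal elements are singletons, $m$ is a distribution.*

Requiring $M\supseteq[0,1]$ would not affect the number of focal elements, since unused values can be adjoined as a max-chain that absorbs $M$. The operator need not be monotone. It is a *t-conorm* when $M=[0,1]$, $0_\boxplus=0$ and $\boxplus$ is nondecreasing. A *belief function* is a capacity whose masses for ordinary addition are nonnegative.

The focal elements of the *qualitative Möbius transform* are the nonempty events whose proper subsets all have a smaller value. No max-based mass function has fewer [Grabisch, 2016].

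**Example 1.** *Let $\mu_r(A)=\min(|A|,r)/r$ with $1\le r\le n$. Table 1 gives three mass functions for $n=4$ and $r=2$. For $r=n/2$, addition and maximum both need about $N/2$ focal elements, whereas the bounded sum needs $n$.*

| Operator | Size 1 | Size 2 | Size 3 | Size 4 | Focal elements |
|---|---|---|---|---|---|
| $x+y$ | 1/2 | 0 | −1/2 | 1 | 9 |
| $\max(x,y)$ | 1/2 | 1 | 0 | 0 | 10 |
| $\min(1,x+y)$ | 1/2 | 0 | 0 | 0 | 4 |

Table 1: Masses of $\mu_2$ on four states, by size of the event.

Transforms for a fixed pseudo-addition appear in [Mesiar, 1999]. Gülen et al. [2023] study Möbius inverses in a fixed monoid and note that they may fail to exist or to be unique. Another line of work reduces the number of focal elements by approximating the capacity [Tessem, 1993, Afifi, 2026]. Here the capacity is kept exactly.

### 2.2 DECOMPOSABILITY AND WORD PROBLEMS

A capacity is *decomposable* by an operator $\boxplus$ if $\mu(A\cup B)=\mu(A)\boxplus\mu(B)$ for all disjoint $A,B$ [Dubois and Prade, 1982, Friedman and Halpern, 1995]. The existence of such an operator can be checked in polynomial time from the table, by comparing pairs of disjoint events. Associativity, however, is forced only on triples of values realized by events. This phenomenon underlies Halpern's [1999] counterexample to Cox's theorem. Completing a partial operation is in general a word problem [Evans, 1953].

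A *word* on a finite alphabet $X$ is a multiset of letters, that is, an element of $\mathbb N^X$. Its length is written $|u|$. A *presentation* is a finite list of relations $u=v$, each of which allows $u+y$ and $v+y$ to be exchanged for any word $y$. We write $\sim$ for the resulting congruence.

**Theorem 1** (Mayr and Meyer [1982]).

*(a) Suppose that $u\sim v$ in a presentation with $p$ letters and $q$ relations, and that $u$, $v$ and the sides of the relations have length at most $d$. Then $v$ can be derived from $u$ through words of length at most $(q+d+2)^{2^{O(p)}}$.*

*(b) Let $e_\ell=2^{2^\ell}$. One can build, in time polynomial in $\ell$, a presentation with $O(\ell)$ letters, among them $\mathsf S,\mathsf F,\mathsf C,\mathsf B$, and $O(\ell)$ relations of bounded length, with the following property. The words congruent to $\mathsf S+\mathsf C$ that contain $\mathsf S$ or $\mathsf F$ are exactly $\mathsf S+\mathsf C$ and $\mathsf F+\mathsf C+e_\ell\mathsf B$.*

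Two obstacles separate this theorem from our problem. A reduction must write the whole table of a capacity without solving the word problem. Moreover, a few additional focal elements may destroy a long derivation.

## 3 THE FOCAL NUMBER OF A CAPACITY

### 3.1 LETTING THE ALGEBRA VARY

**Definition 2** (Focal number). *The focal number $\varphi(\mu)$ is the least number of focal elements of a mass function of $\mu$, over all monoids.*

Every singleton of positive value is focal. If $\mu$ is injective, the operator $\mu(A)\boxplus\mu(B)=\mu(A\cup B)$ therefore gives $\varphi(\mu)=n$. In general the focal number depends only on the ties of $\mu$, as the next proposition shows.

**Proposition 1.** *View a family $\mathcal F$ of events as an alphabet, and let $w(A)$ be the sum of the letters $B\in\mathcal F$ with $B\subseteq A$. Impose $w(A)=w(A')$ whenever $\mu(A)=\mu(A')$. Then $\mu$ has a mass function with all its focal elements in $\mathcal F$ iff $w(A)\sim w(A')$ implies $\mu(A)=\mu(A')$.*

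### 3.2 LOWER BOUNDS WITHOUT SUBTRACTION

Write $m[\mathcal K]$ for the $\boxplus$-sum of $m$ over a family $\mathcal K$, and $\partial A$ for the family of proper subsets of $A$. The following elementary lemma takes the place of Möbius inversion.

**Lemma 1** (Transfer). *Let $\mathcal K$ be a finite family of sets, closed under taking subsets, and let $m,m':\mathcal K\to M$. If $m[2^A]=m'[2^A]$ for every $A\in\mathcal K$, then $m[\mathcal K]=m'[\mathcal K]$.*

A first consequence is that, on a scale of fixed size, no algebra improves on the maximum by more than a polynomial.

**Proposition 2.** *If $\mu$ takes $r+1$ values, its qualitative Möbius transform has at most $\sum_{j=1}^r\binom{\varphi(\mu)}{j}$ focal elements. Equality holds for $\mu_r$.*

**Example 2.** *Suppose that three singletons have the same value and that the three pairs they form have distinct values. By Lemma 1, $m[\partial A]$ is the same for the three pairs $A$. Hence at least two pairs are focal, in every monoid.*

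Breaking a different symmetry at each cardinality turns this example into an almost maximal lower bound.

**Theorem 2.** *There is $\delta>0$ such that, for all large $n$, some belief function on $n$ states satisfies*
$$\varphi(\mu)\ge\big(1-2^{-\delta n^{1/3}}\big)N .$$

## 4 THE COST OF CHOOSING THE ALGEBRA

In this section a capacity is given by its full table of $N$ rational values. Hardness refers to polynomial-time many-one reductions.

### 4.1 DISTRIBUTIONS

For a given associative and commutative operator, decomposability amounts to the existence of a distribution [Fargier and Pomeret-Coquot, 2024, Theorem 3]. When the operator has to be found, associativity accounts for the whole difficulty.

**Theorem 3.** *Deciding whether a capacity has a distribution over some monoid is PSPACE-complete. It remains so for capacities that are decomposable by a commutative operator, not assumed associative.*

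### 4.2 SHORT MASS FUNCTIONS

To control mass functions whose focal elements are unknown, we extract polynomial maps from them. For letters $x_1,\dots,x_j$ and $I\subseteq[j]=\{1,\dots,j\}$, let $x_I=\sum_{i\in I}x_i$.

**Definition 3** (Degree). *A map $\Phi:\mathbb N^X\to M$ has degree at most $d$ if there is $g:\mathbb N^X\to M$, equal to $0_\boxplus$ on words longer than $d$, such that for every word*
$$\Phi(x_1+\dots+x_j)=\mathop{\boxplus}_{I\subseteq[j]}g(x_I).$$

For real values this is Newton's interpolation formula. In a monoid the coefficients $g$ need not be unique, but interpolation remains valid.

**Lemma 2** (Interpolation). *Two maps of degree at most $d$ that agree on all words of length at most $d$ are equal. If $\Phi$ has degree at most $d$, so does $y\mapsto\Phi(u+y)$ for every word $u$.*

**Lemma 3** (Encoding). *Fix $k\ge5$. Let $\nu$ be a nondecreasing map from the words of length at most $k$ on $X$ to the rationals of $[0,1]$, with $\nu(0)=0$. One can build in polynomial time a capacity $\mu$, with $N$ polynomial in $|X|$, such that:*

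*(a) if $\nu$ extends to a homomorphism $\mathbb N^X\to M$, where $1\in M$ is absorbing, then $\mu$ has a mass function over $M$ with at most $N^{2/k}$ focal elements;*

*(b) if $\mu$ has a mass function over $M$ with fewer than $N^{1-2/k}$ focal elements, then $\nu$ extends to a map $\mathbb N^X\to M$ of degree at most $k-2$.*

The proof uses a random restriction, a standard way of passing from sparsity to degree in circuit complexity [Krause and Pudlák, 1997]. Together, the lemmas show that a relation which holds in the short contexts visible in the table must hold in all contexts, unless there are many focal elements. This leads to the main result.

**Theorem 4.** *Deciding whether $\varphi(\mu)\le f$, given $\mu$ and an integer $f$, is EXPSPACE-complete. For every fixed $0<\varepsilon<1/2$, it is EXPSPACE-hard to distinguish*
$$\varphi(\mu)\le N^\varepsilon\qquad\text{from}\qquad\varphi(\mu)\ge N^{1-\varepsilon}.$$

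Since PSPACE differs from EXPSPACE, even polynomial space does not suffice to approximate $\varphi$ within $N^{1-\varepsilon}$. The factor $N$ is trivial.

A modeller may insist on a monotone operator on $[0,1]$. The gap then remains hard.

**Theorem 5.** *For every fixed $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish capacities that have a mass function with at most $N^\varepsilon$ focal elements over some t-conorm (not necessarily continuous) from capacities with $\varphi(\mu)\ge N^{1-\varepsilon}$.*

### 4.3 THE SIZE OF THE MONOID

A capacity has at most $N$ values, but Definition 1 lets the monoid contain further elements. A very large number of them may be necessary.

**Theorem 6.**

*(a) There is $\delta>0$ such that, for infinitely many $n$, some capacity has a distribution over a finite monoid, but over none with fewer than $2^{N^\delta}$ elements.*

*(b) For every $0<\varepsilon<1/2$ there is $\delta>0$ such that, for infinitely many $n$, some capacity has a mass function with at most $N^\varepsilon$ focal elements over a finite monoid, but needs at least $N^{1-\varepsilon}$ focal elements over every monoid with fewer than $2^{2^{N^\delta}}$ elements.*

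## 5 CONCLUSION

Choosing the operator of a mass function can shorten a capacity exponentially, yet for some belief functions it saves almost nothing. Recognizing a large saving requires exponential space in the worst case, and the algebra that achieves it may be far larger than the table it replaces. A general search for short algebraic mass functions must therefore restrict the capacities or the operators. Restricting to t-conorms does not make it tractable, unless P = PSPACE.

These results concern the exact representation of the capacity. They leave aside the choice of a decision rule, which may itself depend on the operator. We have not determined the exact complexity for t-conorms, nor whether Theorem 4 holds for belief functions.

## References

S. Afifi. Decision-aware approximation of belief functions for evidential combinatorial optimization. arXiv:2608.10650, 2026.

D. Dubois and H. Prade. A class of fuzzy measures based on triangular norms. *International Journal of General Systems*, 8, 1982.

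T. Evans. Embeddability and the word problem. *Journal of the London Mathematical Society*, 28, 1953.

H. Fargier and P. Pomeret-Coquot. Generalized expected utility as a universal decision rule – a step forward. *UAI*, 2024.

P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory*, 2, 1968.

N. Friedman and J. Y. Halpern. Plausibility measures: a user's guide. *UAI*, 1995.

M. Grabisch. *Set Functions, Games and Capacities in Decision Making*. Springer, 2016.

A. B. Gülen, F. Mémoli and Z. Wan. Grassmannian persistence diagrams. arXiv:2311.06870, 2023.

J. Y. Halpern. A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research*, 10, 1999.

R. A. Hearn and E. D. Demaine. *Games, Puzzles, and Computation*. A K Peters, 2009.

M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science*, 174, 1997.

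A. I. Mal'cev. On homomorphisms onto finite groups. *Uchenye Zapiski Ivanovskogo Pedagogicheskogo Instituta*, 18, 1958.

E. W. Mayr and A. R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. *Advances in Mathematics*, 46, 1982.

R. Mesiar. Generalizations of k-order additive discrete fuzzy measures. *Fuzzy Sets and Systems*, 102, 1999.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

B. Tessem. Approximations for efficient computation in the theory of evidence. *Artificial Intelligence*, 61, 1993.

# A PROOFS FOR SECTION 3 (THE FOCAL NUMBER OF A CAPACITY)

*Proof of Proposition 1.* A mass function supported by $\mathcal F$ extends to a homomorphism on $\mathbb N^{\mathcal F}$ that sends $w(A)$ to $\mu(A)$. This homomorphism respects the relations, so the condition holds.

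Conversely, the condition lets us identify $\mu(A)$ with the class of $w(A)$ in $\mathbb N^{\mathcal F}/{\sim}$. Give each $B\in\mathcal F$ its own class as mass, and every other event the neutral mass. □

*Proof of Lemma 1.* We use induction on $|\mathcal K|$, the empty family being trivial. Let $A$ be maximal in $\mathcal K$ and let $\mathcal R=\mathcal K\setminus2^A$. The induction hypothesis for $\partial A$ gives $m[\partial A]=m'[\partial A]=:z$. For $\mathcal K\setminus\{A\}$ it gives $z\boxplus m[\mathcal R]=z\boxplus m'[\mathcal R]$. By assumption, $z\boxplus m(A)=z\boxplus m'(A)$. Hence
$$m[\mathcal K]=z\boxplus m(A)\boxplus m[\mathcal R]=z\boxplus m'(A)\boxplus m[\mathcal R]=z\boxplus m'(A)\boxplus m'[\mathcal R]=m'[\mathcal K].\qquad\square$$

*Proof of Proposition 2.* Let $m$ have $\varphi(\mu)$ focal elements, and let $A$ be focal for the qualitative transform. Put $A_0=\emptyset$. As long as $A_i\ne A$, choose a minimal $D\subseteq A\setminus A_i$ with $\mu(A_i\cup D)>\mu(A_i)$, and put $A_{i+1}=A_i\cup D$.

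For $E\subseteq D$ let $m_1(E)=\boxplus_{B\subseteq A_i}m(B\cup E)$, so that $m_1[2^E]=\mu(A_i\cup E)$. This equals $\mu(A_i)$ for $E\in\partial D$. Apply Lemma 1 to $m_1$ and to the map equal to $\mu(A_i)$ at $\emptyset$ and neutral elsewhere. It gives $m_1[\partial D]=\mu(A_i)\neq m_1[2^D]$.

Thus $m_1(D)\neq0_\boxplus$, and $A_{i+1}=A_i\cup F$ for some focal element $F$ of $m$. The value increases at each step, so $A$ is a union of at most $r$ focal elements of $m$. This proves the bound. For $\mu_r$ we have $\varphi=n$, and the qualitative focal elements are the events of size $1$ to $r$. □

*Proof of Theorem 2.* Let $b=\lfloor n^{1/3}\rfloor$ and let $J$ consist of $\lfloor n/b\rfloor$ integers nearest to $n/2$. Choose disjoint sets $T_j\subseteq\Omega$ of size $b$, one for each $j\in J$. If $|A|=j\in J$, let $\theta(A)\in[0,2^{-n-1}]$ be an injective function of $A\cap T_j$. Otherwise let $\theta(A)=0$. Define
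$$\mu(A)=\frac{2^{|A|}-1+\theta(A)}{2^n-1}.$$
The Möbius transform of $2^{|A|}-1$ is $1$ on nonempty sets, and that of $\theta$ has absolute value at most $1/2$. For large $n$ we have $0,n\notin J$, so $\mu$ is a belief function.

Let $m$ be any mass function of $\mu$. Suppose that $A$ and $A'$ are non-focal, have size $j\in J$ and agree outside $T_j$. Then $A'=\pi A$ for a permutation $\pi$ of $T_j$. We have $\mu(\pi B)=\mu(B)$ whenever $|B|\ne j$. Lemma 1, applied to $m$ and $m\circ\pi$ on $\partial A$, yields
$$\mu(A)=m[\partial A]=m[\partial A']=\mu(A').$$
By the choice of $\theta$, $A=A'$.

There are thus at most $n2^{n-b}$ non-focal events with size in $J$. For large $n$, any other size differs from $n/2$ by at least $n^{2/3}/3$. By Hoeffding's inequality, at most $2\exp(-2n^{1/3}/9)N$ events have such a size. □

# B PROOFS FOR SECTION 4 (THE COST OF CHOOSING THE ALGEBRA)

### B.1 COUNTER GRAPHS

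A *counter graph* has a finite set $\Gamma$ of counters, two distinguished vertices $s\ne t$, and directed edges labelled $0$, $+c$ or $-c$ with $c\in\Gamma$. A *configuration* is a pair $(q,x)$ of a vertex and a vector $x\in\mathbb N^\Gamma$. An edge may be crossed forwards, adding its label, or backwards, subtracting it, provided that the vector stays nonnegative.

The graph is *open* if $(s,0)$ can reach a configuration at $t$. It is *closed* if $(s,0)$ can reach no configuration at $t$ and no other configuration at $s$. The next lemma recasts the simulation of Mayr and Meyer in this form.

**Lemma 4.** *Let $L\in$ EXPSPACE. From an input $z$ one can build in polynomial time a counter graph that is open if $z\in L$ and closed otherwise. If $L\in$ PSPACE, $O(\log|z|)$ counters suffice. There are also closed graphs of size $O(\ell)$ in which $(s,0)$ can reach a configuration with a counter equal to $e_\ell$.*

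*Proof.* The standard simulation of tapes by counters [Fischer et al., 1968] gives a deterministic three-counter machine of polynomial size, with $z$ built into its program. It starts with empty counters, keeps them at most $e_\ell$, and reaches a halting state $t$ iff $z\in L$. Here $\ell$ is polynomial in $|z|$, and logarithmic if $L\in$ PSPACE.

An *exchange* $u\to v$ is a path that first subtracts $u$ and then adds $v$, one unit at a time. For each machine counter $c$, take a copy of the presentation of Theorem 1(b). Treat its letters as counters and write $\bar c$ for its letter $\mathsf B$. A *filler* for $c$ from $p$ to $q$ consists of:

- an exchange $0\to\mathsf S+\mathsf C$ from $p$ to a new vertex;
- a loop at that vertex for each relation, performing the corresponding exchange;
- an exchange $\mathsf F+\mathsf C\to0$ from that vertex to $q$.

Suppose that a walk enters at $p$ with all counters of the copy empty. By Theorem 1(b), its possible exits are $p$, with no change, and $q$, with content $e_\ell\bar c$. Suppose that it enters at $q$ with content $j\bar c$, where $j\le e_\ell$. Adding $(e_\ell-j)\bar c$ throughout shows that its possible exits are $q$, with no change, and, exactly when $j=e_\ell$, $p$ with the copy empty.

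Take the machine states as vertices. Join a new vertex $s$ to the initial state by three fillers in series, one for each counter. Implement increments by $\bar c\to c$, decrements by $c\to\bar c$ and positivity tests by $c\to c$. Implement a zero test from $q$ to $q'$ by two fillers, from a common new vertex to $q$ and to $q'$.

By induction along a walk from $(s,0)$, at each machine state we have $x_c+x_{\bar c}=e_\ell$ for every $c$, and all other counters are empty. At $s$ the vector is $0$. Successive visits to machine states are equal or differ by one machine step, forwards or backwards. For a deterministic machine, the property of eventually reaching $t$ is invariant under such steps. So the graph is closed if $z\notin L$. If $z\in L$, the graph simulates the accepting run and is open.

For the last assertion, use a machine with no instructions whose initial state is not $t$. □

We now modify a counter graph so that a table can be computed without knowing whether the graph is open.

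**Keys.** Fix $K\ge2$ and add two counters $a,b$, called keys. Replace each edge by a path labelled $K$ times $-a$, $K$ times $+a$, $K$ times $-b$, $K$ times $+b$, and finally the original label. Attach a tail $s_0,\dots,s_{2K}=s$ labelled $K$ times $+a$ and then $K$ times $+b$. Attach a similar tail $t_0,\dots,t_{2K}=t$.

Assign to each vertex a vector of keys that it *holds*, zero at the original vertices, so that held keys plus keys in the counters is invariant along walks. A configuration is *live* if this total is at least $Ka+Kb$, and *dead* otherwise. Three facts follow.

1. A dead configuration lacks one kind of key, so it never reaches a vertex holding $K$ keys of that kind. Deleting those vertices leaves a forest in which the two tails are disconnected. In a forest, the net effect of a walk depends only on its ends. Hence a dead configuration reaches at most one configuration per vertex.
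2. Only $s_j$ and $t_j$ with $j<K$ hold keys of both kinds. So a live configuration $(q,x)$ with $x_a,x_b<K$ lies at such a vertex, and $x_a\ge j$.
3. If the original graph is open, $(s_0,0)$ reaches a configuration at $t_0$. If it is closed, $(s_0,0)$ reaches none at $t_0$ and no other at $s_0$. Indeed, by invariance such a configuration has no keys in its counters, and forgetting the keys turns the walk into one of the original graph.

**Words.** Name the vertices by distinct $r$-subsets $[q]$ of a new alphabet $Z$, where $r\ge1$, and let $X=Z\cup\Gamma\cup\{a,b\}$. Identify $(q,x)$ with the word $[q]+x$. Each edge becomes a relation $[p]+u=[q]+v$ with $|u|+|v|\le1$.

A word is *incomplete* if it has fewer than $r$ letters from $Z$. It is then alone in its class. A word is *void* if it is neither incomplete nor a configuration. Void words remain void under the relations and under addition.

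Let $Y$ be a finite nonempty set of words, closed under removing letters, each with fewer than $K$ copies of each key. For $u\in Y$ define
$$\nu(u)=\begin{cases}\text{the class of }u&\text{if }u\text{ is incomplete or dead},\\ \star&\text{if }u=[s_j]+ja\text{ with }j<K,\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 5.**

*(i) In time polynomial in the sizes of $Y$ and of the graph, one can compute $\nu$ and rename its values by distinct rationals of $[0,1]$, keeping $1$, so that $\nu$ is nondecreasing and $\nu(0)=0$.*

*(ii) Two words of $Y$ that differ by one application of a relation have the same value.*

*(iii) If $u+v,u'+v'\in Y$, $\nu(u)=\nu(u')$ and $\nu(v)=\nu(v')$, then $\nu(u+v)=\nu(u'+v')$.*

*(iv) If the graph is closed, $\nu$ extends to a homomorphism from $\mathbb N^X$ to a monoid in which $1$ is absorbing.*

*Proof.* (i) By Fact 1, dead classes can be listed by a graph search. Draw an arrow between dead classes when adding a counter leads from one to the other. A cycle would give $u\sim u+y$ with $u$ dead and $y\ne0$, contrary to Fact 1. List the incomplete words by length, then the dead classes in topological order, then $\star$, then $1$. Removing a letter from $[s_j]+ja$ leaves an incomplete or dead word. Hence adding a letter to a word of value $\star$ or $1$ gives value $1$, and $\nu$ is nondecreasing.

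(ii) Relations preserve the kinds incomplete, void, dead and live. Among the live words of $Y$, the only possible neighbours of $[s_j]+ja$ are $[s_{j\pm1}]+(j\pm1)a$.

(iii) The claim is clear if a summand is empty. Otherwise, if a summand has value $\star$ or $1$, both sums have value $1$. In the remaining case $u\sim u'$ and $v\sim v'$, and the claim is clear unless the sums are distinct live configurations. Then one summand, say $u$, is a dead configuration, and $v=v'$ consists of counters. By Facts 1 and 2, the sums lie on the same tail and differ by the labels along it. They therefore have the same value.

(iv) Let $I$ consist of the void words and of the classes of all words $[t_0]+y$ and $[s_0]+y'$ with $y'\ne0$. It is an ideal and a union of classes. It contains no incomplete or dead word, and by Fact 3 it avoids the class of $[s_0]$. That class contains all words of value $\star$. By Fact 2, $I$ contains every word of value $1$. Collapse $I$ to one element in $\mathbb N^X/{\sim}$. Two words of $Y$ then have the same image iff they have the same value. □

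We will use the following condition on a map $\Phi:\mathbb N^X\to M$.

> $(*)$ $\Phi$ is constant on classes, $\Phi([s_0])=\star$, and $\Phi([t_0]+y)=\Phi([s_0]+c+y)=1$ for every counter $c$ and every counter vector $y$.

By Fact 3, no map satisfies $(*)$ when the graph is open.

### B.2 DISTRIBUTIONS

*Proof of Theorem 3.* For membership, apply Proposition 1 to the singletons. There are $n$ letters and at most $N^2$ relations. By Theorem 1(a), a derivation can be guessed word by word in space $2^{O(n)}=N^{O(1)}$. Savitch's theorem then tests each pair $A,A'$ in polynomial space.

For hardness, take the graph of Lemma 4 for a PSPACE-complete language and add keys with $K=2$. Let $r$ be least such that $\binom{2r}{r}$ is at least the number of vertices, and let $|Z|=2r$. Put $\Omega=X$, and let $Y$ be the set of words without repeated letters, viewed as events. Then $n=O(\log|z|)$, and $\mu=\nu$ is a capacity computable in polynomial time. By Lemma 5(iii), it is decomposable by a commutative operator.

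If the graph is closed, Lemma 5(iv) gives a distribution. Conversely, a distribution $m$ extends to a homomorphism $\Phi$ that agrees with $\mu$ on events. Both sides of each relation are events, so $\Phi$ is constant on classes by Lemma 5(ii). Since $\mu(Z)=\mu(Z\cup\{c\})=1$, we have $1\boxplus m(\{c\})=1$ for every counter $c$. Hence $\Phi$ satisfies $(*)$, and the graph is not open. Closure of PSPACE under complement completes the proof. □

### B.3 SHORT MASS FUNCTIONS

*Proof of Lemma 2.* Let $\Phi,\Phi'$ have coefficients $g,g'$. Suppose that they agree on words shorter than $j$, where $j>d$, and consider $x_1+\dots+x_j$. By Lemma 1, the maps $I\mapsto g(x_I)$ and $I\mapsto g'(x_I)$ have the same sum over $\partial[j]$. Both are neutral at $[j]$. The first assertion follows by induction.

If $u=u_1+\dots+u_i$ is a sum of $i$ letters, the shifted map has coefficients $g_u(y)=\boxplus_{I\subseteq[i]}\,g(u_I+y)$. These are neutral for $|y|>d$. □

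*Proof of Lemma 3.* Let $h$ be least such that
$$4^h\ge k\qquad\text{and}\qquad R:=\Big\lfloor\tbinom{2h}{h}\big/|X|\Big\rfloor\ge4^{h(1-1/k)} .$$
Let $\Omega$ consist of $k$ blocks of $2h$ states. Since $\binom{2h}{h}\ge4^h/(2h+1)$, the number $N=4^{hk}$ is polynomial in $|X|$.

Call the $h$-subsets of a block *codewords*. In each block, label the codewords by letters, using every letter at least $R$ times. If $A$ has more than $h$ states in some block, put $\mu(A)=1$. Otherwise put $\mu(A)=\nu(u)$, where $u$ is the sum of the labels of the codewords contained in $A$. This defines a capacity.

(a) Give mass $\nu(x)$ to each codeword labelled $x$, and mass $1$ to each $(h+1)$-subset of a block. This represents $\mu$ with at most $k4^h\le N^{2/k}$ focal elements.

(b) Let $m$ have fewer than $N^{1-2/k}\le R^{k-1}$ focal elements.

*Step 1: discarding partial codewords.* Call an event *clean* if it meets each block in no state or in at least $h$ states. Every event $A$ has a largest clean subset $A^\circ$, and $\mu(A^\circ)=\mu(A)$. Let $m'$ equal $m$ on clean events and $0_\boxplus$ elsewhere. We show by induction on $|A|$ that $m'[2^A]=\mu(A)$.

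If $A$ is not clean, then $m'[2^A]=m'[2^{A^\circ}]=\mu(A)$. If $A$ is clean, Lemma 1 gives $m'[\partial A]=m[\partial A]$, and $m'(A)=m(A)$. We may therefore assume that all focal elements of $m$ are clean.

*Step 2: choosing representatives.* For each block $i$ and letter $x$, choose uniformly and independently a codeword $C_{i,x}$ of that block with that label. A fixed event is a union of at least $k-1$ chosen codewords from distinct blocks with probability at most $R^{-(k-1)}$. Hence there is a choice for which no such union is focal. Fix it.

*Step 3: symmetrizing.* For each word $u$ of length $j\le k$, fix an ordering $u=x_1+\dots+x_j$. Put $D_I=\bigcup_{i\in I}C_{i,x_i}$ and $g(u)=m(D_{[j]})$. Put $g=0_\boxplus$ on longer words. By Step 2, $g$ defines a map $\Phi$ of degree at most $k-2$.

We prove $\Phi(u)=\nu(u)$ by induction on $j\le k$. The clean subsets of $D_J$ are the $D_I$ with $I\subseteq J$, so
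$$\mathop{\boxplus}_{I\subseteq J}m(D_I)=\mu(D_J)=\nu(x_J)\qquad(J\subseteq[j]).$$
For $J\ne[j]$, this equals $\boxplus_{I\subseteq J}\,g(x_I)$ by induction. By Lemma 1, $m(D_I)$ and $g(x_I)$ have the same sum over $\partial[j]$. They also agree at $[j]$, so $\Phi(u)=\nu(u)$. □

*Proof of Theorem 4.* For membership, apply Proposition 1 to every family of at most $f$ events. There are at most $N$ letters, so Theorem 1(a) and Savitch's theorem decide each required congruence in space $2^{O(N)}$.

For hardness, fix $k\ge2/\varepsilon$. Take the graph of Lemma 4 for an EXPSPACE-complete language, and add keys with $K=k+1$. Name the vertices by single letters, so that both sides of every relation have length at most $2$. Let $Y$ be the set of words of length at most $k$, and apply Lemma 3 to $\nu$.

If the graph is closed, Lemmas 5(iv) and 3(a) give $\varphi(\mu)\le N^\varepsilon$.

Suppose now that some mass function has fewer than $N^{1-\varepsilon}$ focal elements. By Lemma 3(b), $\nu$ extends to a map $\Phi$ of degree at most $k-2$. For each relation $u=v$, Lemma 5(ii) gives $\Phi(u+y)=\Phi(v+y)$ when $|y|\le k-2$. By Lemma 2 this holds for all $y$, so $\Phi$ is constant on classes.

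Likewise, $\Phi([t_0]+y)$ and $\Phi([s_0]+c+y)$ equal $1$ when $|y|\le k-2$. Constant maps have degree $0$, so they equal $1$ for all $y$. Thus $\Phi$ satisfies $(*)$. An open graph therefore gives $\varphi(\mu)\ge N^{1-\varepsilon}$. Closure of EXPSPACE under complement completes the proof. □

### B.4 T-CONORMS

*Proof of Theorem 5.* We use the following PSPACE-complete problem of constraint logic [Hearn and Demaine, 2009]. A graph of degree three has edge weights in $\{1,2\}$. An orientation is *legal* if every vertex has incoming weight at least $2$. Given legal orientations $\alpha\ne\beta$, can one pass from $\alpha$ to $\beta$ through legal orientations, reversing one edge at a time?

Fix $k\ge2/\varepsilon$ and $K=k+1$. Taking disjoint copies, assume that there are more than $2k+1$ edges.

*Step 1: tilings.* Subdivide each edge $e$ into *wires*, with one inner point $(e,f)$ for each edge $f\ne e$. A *cell* is an original vertex or a pair of points $\{(e,f),(f,e)\}$. A *tile* of a cell is an orientation of its three or four wires that is legal at an original vertex, or that has an incoming wire at each of the two inner points.

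A *tiling* is a choice of one tile per cell, agreeing on every wire. We view it as the sum of its tiles. A *flip* passes between tilings by reversing one wire, and so replaces two tiles by two tiles. Tilings are *connected* if flips join them.

In a tiling, the path of an edge either is directed, or points from both ends towards one inner sink. In the second case, flips can move the sink to either end. Directing all these paths arbitrarily gives the *completions* of the tiling. They are legal orientations, joined to each other by legal reversals. Two tilings *clash on $e$* if both direct $e$, in opposite ways. We need three facts.

- (T1) Tilings that do not clash have a common completion, and so are connected. This applies to tilings that differ in at most $2k$ cells, since a clash on $e$ affects every pair cell of $e$.
- (T2) The tilings $\alpha$ and $\beta$ are connected iff the instance is positive. A legal reversal can be made wire by wire, starting at the head. Conversely, tilings related by a flip have a common completion.
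- (T3) If four tilings satisfy $\xi+\xi'=\eta+\eta'$, then $\xi$ is connected to $\eta$ or to $\eta'$. Otherwise $\xi$ clashes with $\eta$ on some $e$ and with $\eta'$ on some $f$. In a pair cell involving both $e$ and $f$, its tile differs from those of $\eta$ and $\eta'$, which contradicts the equality.

*Step 2: the table.* The alphabet contains the tiles and three letters $o,a,b$. Consider the two lists
$$o,\ b\ (K\text{ times}),\ \text{the tiles of }\alpha,\ a\ (K\text{ times}),$$
$$o,\ a\ (K\text{ times}),\ \text{the tiles of }\beta,\ b\ (K\text{ times}).$$
Add a letter for every nonempty prefix of each list, and let $s$ and $t$ stand for the two whole lists. The *expansion* of a word replaces each prefix letter by the items it stands for.

The relations equate the first prefix letter of each list with $o$, and each later prefix letter with the previous one plus the next item. They also include all flips. Their sides have length at most $2$.

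Let $\lambda(u)$ be the vector that counts, in the expansion of $u$, the letters $o,a,b$, the tiles of each cell, and, for each wire, the tiles in which it is incoming. It is additive, nonzero on letters and preserved by the relations. Put $\Lambda=\lambda(s)=\lambda(t)$, and call $u$ *full* if $\lambda(u)=\Lambda$. A full word expands to $\xi+o+Ka+Kb$ for a tiling $\xi$. Order vectors by the sum of their coordinates, and then lexicographically.

A full word of length at most $k$ has exactly one prefix letter, because every prefix contains $o$ and $K>k$. This prefix contains both an $a$ and a $b$, hence a whole tiling. So the word has the same expansion as $s$ or as $t$, and contains no tile letter.

Define $\nu$ by ranking the words of length at most $k$ according to $\lambda$, with two changes. All words above $\Lambda$ are tied at the top. Full words that expand like $t$ come strictly below those that expand like $s$. Number the ranks increasingly from $0$ to $1$ and apply Lemma 3. By the preceding paragraph, applying one relation between words of length at most $k$ preserves $\nu$.

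*Step 3: positive instances.* By (T2), $s\sim t$. If $\varphi(\mu)<N^{1-\varepsilon}$, Lemmas 3(b) and 2 extend $\nu$ to a map constant on classes, as in Theorem 4. This contradicts $\nu(s)\ne\nu(t)$.

*Step 4: negative instances.* Let $H$ be the set of full words whose tiling is connected to $\alpha$. Then $s\in H$ and $t\notin H$. Put $u\preceq v$ if $\lambda(v)>\Lambda$, or $\lambda(u)<\lambda(v)$, or
$$\lambda(u)=\lambda(v)\quad\text{and}\quad u+y\in H\Rightarrow v+y\in H\ \text{ for all }y .$$
This is a preorder compatible with addition.

It is total, by the argument used for 2-asummable functions in threshold logic [Muroga, 1971]. If $u,v$ were incomparable, there would be $y,y'$ with $u+y,\,v+y'\in H$ and $v+y,\,u+y'\notin H$. These four words are full and the two pairs have the same sum, contrary to (T3).

The quotient is therefore a finite totally ordered monoid $(M,*)$. Its least element is neutral and its greatest element is absorbing.

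We claim that $\preceq$ ranks the words of length at most $k$ exactly as $\nu$ does. The only point to check is that $u$ and $v$ are equivalent when $\lambda(u)=\lambda(v)<\Lambda$. Let $y$ be such that $u+y$, hence $v+y$, is full. Each of $u,v$ then has at most one prefix letter.

Suppose that these prefixes come from different lists and both contain a tile, with that of $u$ from the first list. Then $\lambda(u)$ counts $K$ copies of both $a$ and $b$. Since $|u|<K$, the prefix of $u$ contains an $a$, hence all of $\alpha$. This gives $\lambda(u)\ge\Lambda$, a contradiction.

Thus all tiles in the prefixes of $u$ and $v$ come from one tiling. The tilings of $u+y$ and $v+y$ can then differ only in cells for which $u$ or $v$ has a tile letter. There are at most $2k$ such cells, so (T1) proves the claim.

We can now embed $M$ in $[0,1]$, preserving order, so that the quotient map extends $\nu$. Let $\hat x$ be the least element of $M$ that is at least $x$, and put
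$$x\boxplus y=\begin{cases}\hat x*\hat y&\text{if }x,y>0,\\ \max(x,y)&\text{otherwise.}\end{cases}$$
This operator is commutative and nondecreasing, and has $0$ as neutral element. For positive $x,y,z$, both bracketings equal $\hat x*\hat y*\hat z$. It is thus a t-conorm extending $*$. Lemma 3(a) gives a mass function over it with at most $N^\varepsilon$ focal elements. □

### B.5 THE SIZE OF THE MONOID

*Proof of Theorem 6.* Start from the closed graphs of size $O(\ell)$ in Lemma 4. For (a), apply the construction of Theorem 3, which gives $n=O(\ell)$. For (b), apply that of Theorem 4, which gives $N\le\ell^{O(1)}$. In both cases $n$ tends to infinity with $\ell$.

The required mass functions exist over finitely generated monoids. Such monoids are residually finite [Mal'cev, 1958], so some finite quotient keeps the values of $\mu$ distinct. Passing to this quotient creates no focal element.

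Now let $M$ have $L$ elements and carry a distribution in case (a), or a mass function with fewer than $N^{1-\varepsilon}$ focal elements in case (b). The proofs above give a map $\Phi:\mathbb N^X\to M$ that satisfies $(*)$ and has degree at most $d$, where $d=1$ or $d=k-2$ respectively.

By Lemma 4, $[s_0]\sim y+e_\ell c$ for some word $y$ and counter $c$. By Lemma 2, there are $g_0,\dots,g_d\in M$ such that
$$\Phi(y+jc)=\mathop{\boxplus}_{i=0}^{d}\binom ji\cdot g_i\qquad(j\ge0),$$
where the dot denotes repeated use of $\boxplus$. In $M$, two multiples of an element coincide if their multipliers are at least $L$ and congruent modulo $L!$.

Suppose that $e_\ell\ge L+d$, and put $p=d!\,L!$. For $1\le i\le d$, the numbers $\binom{e_\ell}{i}$ and $\binom{e_\ell+p}{i}$ are at least $L$. Their difference is divisible by $p/i!$, hence by $L!$. Therefore
$$\star=\Phi(y+e_\ell c)=\Phi(y+e_\ell c+pc)=\Phi([s_0]+pc)=1,$$
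a contradiction. Hence $L>2^{2^\ell}-d$. Combined with $n=O(\ell)$ in (a) and $N\le\ell^{O(1)}$ in (b), this gives the stated bounds. □
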